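# A Short Soundness Proof for Oblivious Probabilistic Outcome Logic

Claude

*Autonomous unpublished manuscript*

### Reading Framed Assertions as Sets of Distributions

**Abstract.** Oblivious Probabilistic Outcome Logic (opOL), due to Chen, Zilberstein, Myers and Silva, verifies randomized programs against an adversary who fixes a tape of choices before any coin is flipped. Its assertions are interpreted over probability spaces. The original soundness proof builds such spaces rule by rule, and again for every iteration of a loop.

We give a short, self-contained proof of the same theorem. We fix the frame and replace each assertion by the set of distributions that it describes, so that a triple becomes an inclusion under a linear map. Six laws about these sets reduce each loop-free rule to a few lines. Almost-sure termination in the bounded-rank rule follows from a minimum principle that inspects a single iteration. The proof covers every inference rule for triples, in both modes. As in the original, rule instances are well typed and side conditions are semantic. Two misprints are read the way the original proof reads them.

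## 1 Introduction

Many randomized algorithms are correct only if the adversary cannot see their coin flips. The standard model for this assumption is the *oblivious* adversary, who commits to its choices before the run [Ben-David et al. 1990]. Commitment alone does not guarantee secrecy: if two random branches consume different numbers of choices, later choices can depend on the branch taken.

Chen et al. [2026] designed opOL to track this leak. Following probabilistic separation logics [Barthe et al. 2020; Li et al. 2023], it interprets separation as independence, and it treats the number of consumed choices as a resource. Their main theorem is that every derivable triple is valid, where validity includes almost-sure termination and preservation of frames.

However, the proof is long. Validity asks for an output resource coupled to the output distribution, so most cases take resources apart, carry a frame through the pieces, and reassemble them. The loop rule alone needs ten auxiliary lemmas.

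We prove the same theorem, in the same model, with almost none of this bookkeeping. We assume no lemma of Chen et al. Like them, we consider well-typed rule instances with semantic side conditions, and we follow their proofs at two misprints (Section 2.3). The proof has three parts.

***Assertions as Sets of Distributions.*** In Section 4, we *reify* an assertion, relative to a frame, as a set of distributions. Outcome conjunction becomes ordinary mixture and separation becomes a change of frame. All reasoning about probability spaces is confined to six laws, proved in Appendix A.

***One Argument for Branching.*** In Sections 5.1 and 5.2, sampling, random choice, adversarial choice and case splitting are all handled alike: write the output as a mixture and check each summand.

***Termination in One Step.*** In Section 5.3, we consider the lowest rank at which the probability of termination is worst. One iteration shows that this probability is 1. No conditional distributions along the run and no decay estimate are needed.

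Section 2 explains the ideas and Section 3 fixes the semantics. Sections 6 and 7 discuss earlier work and conclude.

## 2 Overview

### 2.1 Holding the Frame Fixed

For a fixed tape, a command is a linear map on measures. A random choice, for example, sends $\mu$ to
$$p\cdot[\![C_1]\!]\mu+(1-p)\cdot[\![C_0]\!]\mu .$$
If assertions were sets of distributions and $\oplus_p$ were mixture, the rule for this command would be immediate. In opOL, assertions instead describe resources, which reach distributions only through a product with a frame and a coupling.

Both steps commute with mixture. So if we fix the frame and collect all distributions that an assertion describes, the simple picture holds exactly. Privacy of a mixture can be read off the distributions too: all summands must have the same law for the tape index.

### 2.2 Termination as a Minimum Principle

Ranks in opOL belong to distributions. In the leader election proof of Chen et al., a state with $x=1$ occurs in distributions of rank 1, 2 and 3. A termination theorem for ranking functions on states therefore does not apply directly.

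Let $\theta_r$ be the infimum of the termination probability over distributions of rank $r$. Each $\theta_r$ above the exit rank is bounded below by averages that put weight at least $p$ on lower ranks. The lowest rank at which $\theta_r$ is minimal must then be the exit rank, where $\theta_r=1$.

### 2.3 A Caveat: Two Misprints

Running $(x:=0)\oplus_{1/2}(x\gets[1])$ from tape index 0 makes $x$ a fair coin that equals the new index. This example shows that two places in Chen et al. cannot be taken literally.

First, the conclusion of Prob-Leak is printed without a mode, and the default mode is private. That would make $x$ independent of the index. The mode must be $\mathsf{leak}$.

Second, the definition of stability omits the requirement that the count-free factor still satisfy the assertion. Without it every assertion is stable, and NAssign would show that $x$ is fair given $y$ after a further $y\gets[0,1]$. But the tape $0,1,\dots$ forces $y=x$.

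The proofs in their Appendices C and E use the corrected readings, and so do we.

## 3 Syntax and Semantics

### 3.1 Preliminaries

A *memory* $\sigma$ is a finite partial map from variables to values, and $\sigma\sqsubseteq\tau$ means that $\tau$ extends $\sigma$. Evaluation of expressions is partial. A variable has a value only if it is in the domain, and defined values persist under extension.

A *state* is a pair $(\sigma,n)$, where the *count* $n\in\mathbb N$ is the tape index. There are countably many states. A *measure* $\mu$ on states has finite mass $|\mu|$, and is a *distribution* if $|\mu|=1$. Nontermination is missing mass. For a discrete distribution $\alpha$, write
$$\sum_{v\sim\alpha}\mu_v\;\triangleq\sum_{v\in\operatorname{supp}\alpha}\alpha(v)\,\mu_v .$$
If the $\mu_v$ are distributions, we call this a *mixture*. It may be countably infinite. We record the law of the count as a power series:
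$$\#\mu\triangleq\sum_{\sigma,n}\mu(\sigma,n)\,z^n\in\mathbb R[[z]] .$$

### 3.2 Commands as Linear Maps

Fix a tape $s:\mathbb N\to\mathbb N$. Each command denotes a map on measures that commutes with countable nonnegative combinations and does not increase mass. With $a$ the value of $e$ in $\sigma$, the basic commands act on states as follows.

$$
\begin{aligned}
[\![x:=e]\!](\sigma,n)&=\delta_{(\sigma[x:=a],\,n)}\\
[\![x:\approx d(e)]\!](\sigma,n)&=\textstyle\sum_{v\sim d(a)}\delta_{(\sigma[x:=v],\,n)}\\
[\![x\gets e]\!](\sigma,n)&=\delta_{(\sigma[x:=a[s(n)\bmod|a|]],\,n+1)}\\
[\![C_1\oplus_eC_0]\!](\sigma,n)&=\textstyle\sum_{i\sim\mathrm{Ber}(a)}[\![C_i]\!](\sigma,n)\\
[\![C_0\mathbin{\&}C_1]\!](\sigma,n)&=[\![C_{s(n)\bmod2}]\!](\sigma,n+1)
\end{aligned}
$$

An undefined or ill-typed expression yields no output. Let $[e]$ and $[\neg e]$ restrict a measure to the states where $e$ is true and false, respectively. Then $[\![\mathbf{skip}]\!]$ is the identity, $[\![C_1;C_2]\!]=[\![C_2]\!]\,[\![C_1]\!]$, and a conditional denotes $[\![C_1]\!]\,[e]+[\![C_2]\!]\,[\neg e]$.

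The loop $\mathbf{while}\ e\ \mathbf{do}\ C$ denotes the least solution $W$ of the first equation below. Its Kleene iterates are the partial sums of the second.
$$W=[\neg e]+W\,[\![C]\!]\,[e],\qquad W=\sum_{i\ge0}[\neg e]\,\big([\![C]\!]\,[e]\big)^i.\tag{1}$$

***Branching.*** Given a distribution $\mu$ and a function $f$ on $\mathbb N$, let $\alpha_f$ be the law of $f(n)$ under $\mu$. For $v\in\operatorname{supp}\alpha_f$, let $\mu_{f=v}$ be the law of $(\sigma,n+1)$ given $f(n)=v$. If $e$ has the constant value $a$ on $\operatorname{supp}\mu$, linearity gives:

$$[\![x:\approx d(e)]\!]\mu=\sum_{v\sim d(a)}[\![x:=v]\!]\mu\tag{2}$$
$$[\![x\gets e]\!]\mu=\sum_{v\sim\alpha_f}[\![x:=v]\!]\mu_{f=v},\qquad f(n)=a[s(n)\bmod|a|]\tag{3}$$
$$[\![C_1\oplus_eC_0]\!]\mu=\sum_{i\sim\mathrm{Ber}(a)}[\![C_i]\!]\mu\tag{4}$$
$$[\![C_0\mathbin{\&}C_1]\!]\mu=\sum_{i\sim\alpha_f}[\![C_i]\!]\mu_{f=i},\qquad f(n)=s(n)\bmod2\tag{5}$$

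***Tape consumption.*** The set $\mathsf{bits}(C)\subseteq\mathbb N$ is $\{0\}$ for skip, assignment and sampling, and $\{1\}$ for $x\gets e$. Sequencing takes the sumset. Conditionals and $\oplus_e$ take the union, and $\&$ takes the union shifted by 1. A loop with body $C$ has $\{jk: j\in\mathbb N,\ k\in\mathsf{bits}(C)\}$.

**Lemma 3.1 (Constant Consumption).** *If $\mathsf{bits}(C)=\{k\}$ and both $\mu$ and $[\![C]\!]\mu$ are distributions, then $\#([\![C]\!]\mu)=z^k\,\#\mu$.*

*Proof.* No $\mathsf{bits}$ set is empty. So if a command has a singleton, its immediate subcommands do too. Alternative branches then have the same singleton, and a loop and its body both have $\{0\}$. By induction on $C$, using (1) for loops, every output from $(\sigma,n)$ has count $n+k$. Hence $\#([\![C]\!]\mu)\le z^k\,\#\mu$ coefficientwise. The coefficients on each side sum to 1, so equality holds. ∎

## 4 Outcome Assertions and Their Reification

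Sections 4.1 and 4.2 recall the model of Chen et al. Section 4.3 states all that we need to know about it.

### 4.1 Resources

**Definition 4.1 (Resources).** A resource $\mathcal R$ consists of:

- a complete probability space $(\Omega,\Sigma,\pi)$ with $\Omega$ countable;
- a finite set $V_{\mathcal R}$ of variables, its *footprint*;
- a map $\mathsf{mem}$, not necessarily measurable, from $\Omega$ to memories with domain contained in $V_{\mathcal R}$;
- a measurable map $\mathsf{cnt}:\Omega\to\mathbb N$.

Resources are identified up to renaming of samples. We put $\#\mathcal R\triangleq\sum_n\pi(\mathsf{cnt}=n)\,z^n$, and call $\mathcal R$ *count-free* if $\mathsf{cnt}$ is identically 0. There are two operations and two relations.

***Product.*** $\mathcal R\otimes\mathcal G$ is defined when the footprints are disjoint. It lives on the completed product space, takes unions of footprints and of memories, and adds counts. The resource $\mathbf 1$ has one sample, empty footprint and count 0.

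***Sum.*** $\bigoplus_{v\sim\alpha}\mathcal R_v$ is defined when the footprints are equal. It is the disjoint union of the $\mathcal R_v$ for $v\in\operatorname{supp}\alpha$, with the measure of $\mathcal R_v$ scaled by $\alpha(v)$.

***Order.*** $\mathcal R\preceq\mathcal R'$ holds if $V_{\mathcal R}\subseteq V_{\mathcal R'}$ and some measure-preserving $g:\Omega'\to\Omega$ satisfies $\mathsf{mem}(g\omega)\sqsubseteq\mathsf{mem}'(\omega)$ and $\mathsf{cnt}(g\omega)=\mathsf{cnt}'(\omega)$ for all $\omega$.

***Refinement.*** A *coupling* for $\mathcal R$ is a discrete random triple $(\omega,\sigma,n)$ such that $\Pr[\omega\in A]=\pi(A)$ for all $A\in\Sigma$, and almost surely $\mathsf{mem}(\omega)\sqsubseteq\sigma$ and $\mathsf{cnt}(\omega)=n$. We write $\mathcal R\preceq\mu$ if $(\sigma,n)$ has law $\mu$ in some coupling. This forces $|\mu|=1$.

### 4.2 Outcome Assertions

An environment $\Gamma$ gives values to logical variables $X$, and so to logical expressions $E$. *Pure assertions* $P$ describe memories. They are built from truth values, comparisons of logical expressions, and $e\mapsto E$, which says that $e$ has the value of $E$. Their connectives are $\wedge$, $\vee$, $\exists$ and $*$, where $P*Q$ asks for disjoint submemories satisfying $P$ and $Q$. Each of these forms preserves truth under extension of the memory. We write $\mathsf{own}(x)$ for $\exists X.\,x\mapsto X$.

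*Outcome assertions* describe resources. The connectives $\top,\bot,\wedge,\vee,\exists$ have their usual meaning. The others are as follows, with $E$ evaluated in $\Gamma$.

- $\Gamma,\mathcal R\vDash\lceil P\rceil$ iff the samples whose memory satisfies $P$ form an event of measure 1.
- $\Gamma,\mathcal R\vDash\varphi_1*\varphi_2$ iff $\mathcal R_1\otimes\mathcal R_2\preceq\mathcal R$ for some $\mathcal R_i$ with $\Gamma,\mathcal R_i\vDash\varphi_i$.
- $\Gamma,\mathcal R\vDash\bigoplus^{\mathsf{leak}}_{X\sim d(E)}\varphi$ iff $\bigoplus_{v\sim d(E)}\mathcal R_v\preceq\mathcal R$ for some $\mathcal R_v$ with $\Gamma[X:=v],\mathcal R_v\vDash\varphi$.
- $\bigoplus^{\mathsf{priv}}_{X\sim d(E)}\varphi$ also requires $\#\mathcal R_v=\#\mathcal R$ for all $v$ in the support.
- $\mathop{\&}_{X\in E}\varphi$ is the $\mathsf{leak}$ clause with $d(E)$ replaced by some distribution on $E$.

For fresh $X$, let $\chi\triangleq(\lceil X=1\rceil*\psi_1)\vee(\lceil X=0\rceil*\psi_0)$. The abbreviations, for $o\in\{\mathsf{priv},\mathsf{leak}\}$, are:

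$$
\begin{aligned}
\psi_1\oplus^o_E\psi_0&\triangleq\textstyle\bigoplus^o_{X\sim\mathrm{Ber}(E)}\chi,
&\psi_1\oplus^o_{\ge E}\psi_0&\triangleq\exists Y.\,(\psi_1\oplus^o_Y\psi_0)*\lceil E\le Y\le1\rceil,\\
\psi_0\mathbin{\&}\psi_1&\triangleq\textstyle\mathop{\&}_{X\in\{0,1\}}\chi,
&x\sim d(E)&\triangleq\textstyle\bigoplus^{\mathsf{priv}}_{X\sim d(E)}\lceil x\mapsto X\rceil .
\end{aligned}
$$

**Definition 4.2 (Side Conditions).** Each condition below is required under every $\Gamma$.

- $\varphi\Rightarrow\psi$ means that every resource satisfying $\varphi$ satisfies $\psi$.
- $\varphi$ is *convex* if every sum of resources satisfying $\varphi$ satisfies $\varphi$.
- $\varphi$ is *stable* if, whenever $\mathcal R$ satisfies $\varphi$, we have $\mathcal M\otimes\mathcal K\preceq\mathcal R$ for some count-free $\mathcal M$ satisfying $\varphi$ and some $\mathcal K$ whose memories are empty.

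For example, $\top$ is stable: take $\mathcal M=\mathbf 1$ and let $\mathcal K$ be $\mathcal R$ with its memories erased.

### 4.3 Reification Laws

**Definition 4.3 (Reification).** A *context* $w=(V,\mathcal F)$ is a frame resource $\mathcal F$ together with a finite set $V$ of variables disjoint from $V_{\mathcal F}$. Every context is *strong*, and a context is *weak* if $\mathcal F$ is count-free. The reification of $\varphi$ is
$$\|\varphi\|^\Gamma_w\triangleq\{\mu:\ \mathcal R\otimes\mathcal F\preceq\mu\text{ for some }\mathcal R\text{ with }V_{\mathcal R}\subseteq V\text{ and }\Gamma,\mathcal R\vDash\varphi\}.$$
When $V_{\mathcal G}\subseteq V$, moving $\mathcal G$ into the frame gives the context $w\cdot\mathcal G\triangleq(V\setminus V_{\mathcal G},\ \mathcal G\otimes\mathcal F)$.

We omit $\Gamma$ and $w$ when they are fixed, and write $\|\varphi\|^{X:=v}$ for reification under $\Gamma[X:=v]$.

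**Lemma 4.4 (Reification Laws).** *The following hold for all $\Gamma$ and $w=(V,\mathcal F)$.*

**(Logic)** *Reification turns $\Rightarrow$ into inclusion, and $\vee$ and $\exists$ into unions. It depends on $\Gamma$ only through free variables, and $\|\varphi[E/X]\|=\|\varphi\|^{X:=E}$. If $P$ is a conjunction of comparisons, then $\|\varphi*\lceil P\rceil\|$ is $\|\varphi\|$ when $P$ is true and is empty otherwise. The connective $*$ is commutative.*

**(Sure)** *If $\mu\in\|\lceil P\rceil\|$, then $P$ holds throughout $\operatorname{supp}\mu$.*

**(Mix)** *The set $\|\bigoplus^{\mathsf{leak}}_{X\sim d(E)}\varphi\|$ consists exactly of the mixtures $\sum_{v\sim d(E)}\mu_v$ with $\mu_v\in\|\varphi\|^{X:=v}$. For $\bigoplus^{\mathsf{priv}}$, add the condition that all $\#\mu_v$ are equal. For $\mathop{\&}_{X\in E}$, allow any distribution of weights on $E$. If $\varphi$ is convex, then $\|\varphi\|$ is closed under mixtures.*

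**(Sep)** *$\|\varphi*\vartheta\|_w=\bigcup_{\mathcal G}\|\varphi\|_{w\cdot\mathcal G}$, where $\mathcal G$ ranges over resources satisfying $\vartheta$ with $V_{\mathcal G}\subseteq V$. If $\vartheta$ is stable, count-free $\mathcal G$ suffice.*

**(Write)** *If $\|\lceil\mathsf{own}(x)\rceil\|$ is nonempty, then $[\![x:=v]\!]$ maps $\|\top\|$ into $\|\lceil x\mapsto v\rceil\|$.*

**(Read)** *If $w$ is weak, $\varphi$ is stable and $\mu\in\|\varphi\|$, then $\mu_{f=v}\in\|\varphi\|$ for all $f$ and all $v\in\operatorname{supp}\alpha_f$.*

The proof is in Appendix A. By (Logic), $\|\chi\|^{X:=i}=\|\psi_i\|$, so (Mix) also describes the binary connectives, with summands in $\|\psi_1\|$ and $\|\psi_0\|$. Obliviousness is captured by (Read): a stable assertion survives conditioning on the tape index.

## 5 Soundness of Oblivious Probabilistic Outcome Logic

Triples have a mode $m\in\{\mathsf{strong},\mathsf{weak}\}$, which determines the frames that they must preserve.

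**Definition 5.1 (Validity).** $\vDash_m\langle\varphi\rangle C\langle\psi\rangle$ means the following, for every tape, every $\Gamma$, and every $\mathcal F$ that is count-free if $m=\mathsf{weak}$. Whenever $\Gamma,\mathcal R\vDash\varphi$ and $\mathcal R\otimes\mathcal F\preceq\mu$, there is a $\mathcal Q$ with
$$\Gamma,\mathcal Q\vDash\psi,\qquad\mathcal Q\otimes\mathcal F\preceq[\![C]\!]\mu,\qquad V_{\mathcal Q}\subseteq V_{\mathcal R}.$$

The table lists the loop-free rules. Triples have mode $m$ unless marked otherwise, premises with index $i$ are required for $i=0,1$, and $(\dagger)$ stands for $\varphi\Rightarrow\lceil e\mapsto E\rceil\wedge(\psi*\lceil\mathsf{own}(x)\rceil)$.

| Rule | Premises | Conclusion |
|---|---|---|
| Skip | none | $\langle\varphi\rangle\mathbf{skip}\langle\varphi\rangle$ |
| Seq | $\langle\varphi\rangle C_1\langle\vartheta\rangle$, $\langle\vartheta\rangle C_2\langle\psi\rangle$ | $\langle\varphi\rangle C_1;C_2\langle\psi\rangle$ |
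| IfT | $\varphi\Rightarrow\lceil e\mapsto\mathsf{true}\rceil$, $\langle\varphi\rangle C_1\langle\psi\rangle$ | $\langle\varphi\rangle\mathbf{if}\ e\ \mathbf{then}\ C_1\ \mathbf{else}\ C_2\langle\psi\rangle$ |
| IfF | $\varphi\Rightarrow\lceil e\mapsto\mathsf{false}\rceil$, $\langle\varphi\rangle C_2\langle\psi\rangle$ | as for IfT |
| Assign | $(\dagger)$ | $\langle\varphi\rangle x:=e\langle\psi*\lceil x\mapsto E\rceil\rangle$ |
| Samp | $(\dagger)$ | $\langle\varphi\rangle x:\approx d(e)\langle\psi*(x\sim d(E))\rangle$ |
| NAssign (weak) | $(\dagger)$, $\psi$ stable, $X\notin\mathrm{fv}(\psi)$ | $\langle\varphi\rangle x\gets e\langle\mathop{\&}_{X\in E}(\psi*\lceil x\mapsto X\rceil)\rangle$ |
| Prob-Leak | $\varphi\Rightarrow\lceil e\mapsto E\rceil$, $\langle\varphi\rangle C_i\langle\psi_i\rangle$ | $\langle\varphi\rangle C_1\oplus_eC_0\langle\psi_1\oplus^{\mathsf{leak}}_E\psi_0\rangle$ |
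| Prob-Safe | as for Prob-Leak, and $\mathsf{bits}(C_i)=\{k\}$ | $\langle\varphi\rangle C_1\oplus_eC_0\langle\psi_1\oplus^{\mathsf{priv}}_E\psi_0\rangle$ |
| ND (weak) | $\varphi$ stable, $\langle\varphi\rangle C_i\langle\psi_i\rangle$ | $\langle\varphi\rangle C_0\mathbin{\&}C_1\langle\psi_0\mathbin{\&}\psi_1\rangle$ |
| Frame | $\langle\varphi\rangle C\langle\psi\rangle$, $\vartheta$ stable if $m=\mathsf{weak}$ | $\langle\varphi*\vartheta\rangle C\langle\psi*\vartheta\rangle$ |
| Weakening | $\langle\varphi\rangle C\langle\psi\rangle$, strong | $\langle\varphi\rangle C\langle\psi\rangle$, weak |
| Disj | $\langle\varphi_i\rangle C\langle\psi_i\rangle$ | $\langle\varphi_0\vee\varphi_1\rangle C\langle\psi_0\vee\psi_1\rangle$ |
| Consequence | $\varphi'\Rightarrow\varphi$, $\langle\varphi\rangle C\langle\psi\rangle$, $\psi\Rightarrow\psi'$ | $\langle\varphi'\rangle C\langle\psi'\rangle$ |
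| Inst | $\langle\varphi\rangle C\langle\psi\rangle$ | $\langle\varphi[v/X]\rangle C\langle\psi[v/X]\rangle$ |
| Split1 | $\langle\varphi\rangle C\langle\psi\rangle$ | $\langle\bigoplus^o_{X\sim d(E)}\varphi\rangle C\langle\bigoplus^{\mathsf{leak}}_{X\sim d(E)}\psi\rangle$ |
| Priv-Split1 | $\langle\varphi\rangle C\langle\psi\rangle$, $\mathsf{bits}(C)=\{k\}$ | $\langle\bigoplus^{\mathsf{priv}}_{X\sim d(E)}\varphi\rangle C\langle\bigoplus^{\mathsf{priv}}_{X\sim d(E)}\psi\rangle$ |
| ND-Split1 | $\langle\varphi\rangle C\langle\psi\rangle$ | $\langle\mathop{\&}_{X\in E}\varphi\rangle C\langle\mathop{\&}_{X\in E}\psi\rangle$ |

Variants of the split rules appear in Section 5.2, and the loop rule in Section 5.3. A rule instance is *well typed* if, whenever its precondition is satisfiable, $E$ denotes what the command requires: a probability, a parameter of $d$, or a nonempty list. Derivability from well-typed instances is written $\vdash_m$.

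**Theorem 5.2 (Soundness; Chen et al. 2026).** *With side conditions as in Definition 4.2, every well-typed rule instance preserves validity. Hence*
$$\vdash_m\langle\varphi\rangle C\langle\psi\rangle\quad\Longrightarrow\quad\vDash_m\langle\varphi\rangle C\langle\psi\rangle .$$

The rest of this section proves the theorem. We first restate validity.

**Lemma 5.3 (Validity as Inclusion).** *$\vDash_m\langle\varphi\rangle C\langle\psi\rangle$ holds iff $[\![C]\!]$ maps $\|\varphi\|^\Gamma_w$ into $\|\psi\|^\Gamma_w$ for every tape, every $\Gamma$ and every context $w$ of mode $m$.*

*Proof.* From left to right, $V_{\mathcal Q}\subseteq V_{\mathcal R}\subseteq V$. From right to left, take $w=(V_{\mathcal R},\mathcal F)$. ∎

For each rule, fix a tape, an environment $\Gamma$, and a context $w$ of the conclusion's mode. Take $\mu$ in the reified precondition. We must show that the output lies in the reified postcondition. If the precondition entails $\lceil e\mapsto E\rceil$, then by (Sure) $e$ has the value of $E$ throughout $\operatorname{supp}\mu$, so (2)–(4) apply.

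### 5.1 Rules for Commands

***Skip, Seq, IfT, IfF.*** The first two are identity and composition. For the others, the guard is constant on $\operatorname{supp}\mu$, so the conditional acts on $\mu$ as the selected branch.

***Assign, Samp, NAssign.*** By $(\dagger)$ and (Sep), $\mu\in\|\lceil\mathsf{own}(x)\rceil\|_u\subseteq\|\top\|_u$ for some context $u=w\cdot\mathcal G$ with $\mathcal G$ satisfying $\psi$. So (Write) applies in $u$. Also by (Sep),
$$\|\vartheta\|_u\subseteq\|\psi*\vartheta\|_w\quad\text{for every }\vartheta.\tag{6}$$

- For Assign, the output is in $\|\lceil x\mapsto E\rceil\|_u$ by (Write). Apply (6).
- For Samp, summand $v$ of (2) is in $\|\lceil x\mapsto v\rceil\|_u$ and has count series $\#\mu$. By (Mix), the output is in $\|x\sim d(E)\|_u$. Apply (6).
- For NAssign, $\psi$ is stable, so we may take $\mathcal G$ count-free, which makes $u$ weak. By (Read), $\mu_{f=v}\in\|\top\|_u$. By (Write) and (6), summand $v$ of (3) is in $\|\psi*\lceil x\mapsto v\rceil\|_w$. Since $X\notin\mathrm{fv}(\psi)$, (Mix) gives the postcondition.

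***Prob-Leak, Prob-Safe.*** By the premises, summand $i$ of (4) is in $\|\psi_i\|$. For Prob-Safe, both summands have count series $z^k\,\#\mu$ by Lemma 3.1. Apply (Mix).

***ND.*** By (Read), $\mu_{f=i}\in\|\varphi\|$. So summand $i$ of (5) is in $\|\psi_i\|$. Apply (Mix).

### 5.2 Structural Rules and Splitting

***Weakening, Disj, Consequence, Inst.*** Every weak context is strong, which gives Weakening. The other three follow from (Logic).

***Frame.*** By (Sep), $\mu\in\|\varphi\|_{w\cdot\mathcal G}$ for some $\mathcal G$ satisfying $\vartheta$. In weak mode we take $\mathcal G$ count-free, so $w\cdot\mathcal G$ has mode $m$ in either case. The premise puts the output in $\|\psi\|_{w\cdot\mathcal G}\subseteq\|\psi*\vartheta\|_w$.

***Split1, Priv-Split1, ND-Split1.*** By (Mix), $\mu=\sum_{v\sim\alpha}\mu_v$ with $\mu_v\in\|\varphi\|^{X:=v}$. Linearity and the premise give
$$[\![C]\!]\mu=\sum_{v\sim\alpha}[\![C]\!]\mu_v,\qquad[\![C]\!]\mu_v\in\|\psi\|^{X:=v}.\tag{7}$$
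For Priv-Split1, the series $\#\mu_v$ are equal, and Lemma 3.1 multiplies each by $z^k$. Apply (Mix).

***Variants.*** The appendix of Chen et al. has five more split rules. Pub-Split, Priv-Split and ND-Split take one premise $\langle\varphi[v/X]\rangle C\langle\psi[v/X]\rangle$ for each branch $v$. By (Logic), these premises also give (7). Split2 and ND-Split2 assume that $\psi$ is convex with $X\notin\mathrm{fv}(\psi)$, and conclude $\psi$ itself. Then (7) is a mixture of members of $\|\psi\|$, so it lies in $\|\psi\|$.

### 5.3 Loops and Almost-Sure Termination

The rule Bounded-Rank has integer bounds $\ell\le h$, a probability $0<p\le1$, and distinct logical variables $R$ and $N$, with $N$ not occurring in $\varphi$. Its side conditions are that $\varphi[\ell/R]$ is convex and that
$$\varphi\Rightarrow\lceil\ell\le R\le h\rceil,\qquad\varphi*\lceil R=\ell\rceil\Rightarrow\lceil e\mapsto\mathsf{false}\rceil,\qquad\varphi*\lceil R>\ell\rceil\Rightarrow\lceil e\mapsto\mathsf{true}\rceil .$$
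The rule is
$$\frac{\vdash_m\big\langle\varphi*\lceil R=N>\ell\rceil\big\rangle\ C\ \big\langle(\mathop{\&}_{R=\ell}^{N-1}\varphi)\oplus^{\mathsf{leak}}_{\ge p}(\mathop{\&}_{R=N}^{h}\varphi)\big\rangle}{\vdash_m\big\langle\mathop{\&}_{R=\ell}^{h}\varphi\big\rangle\ \mathbf{while}\ e\ \mathbf{do}\ C\ \big\langle\varphi[\ell/R]\big\rangle}.$$

Its soundness is a fact about arbitrary sets of distributions. Let $W$ be the denotation of the loop.

**Lemma 5.4 (Ranked Invariants).** *Let $p>0$, and let $A_\ell,\dots,A_h$ be sets of distributions such that:*

1. *$e$ is false on the support of each member of $A_\ell$, and true on the support of each member of $A_r$ for $r>\ell$;*
2. *if $r>\ell$ and $\mu\in A_r$, then $[\![C]\!]\mu=\sum_{t\sim\beta}\nu_t$, where $\nu_t\in A_t$ and $\beta$ is a distribution on $\{\ell,\dots,h\}$ with $\beta\{t:t<r\}\ge p$.*

*Then $W$ maps every member of $A=\bigcup_rA_r$ to a mixture of members of $A_\ell$.*

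*Proof.* We first show that no mass is lost. Let $\theta_r=\inf\{|W\mu|:\mu\in A_r\}$, with $\inf\emptyset=1$, and let $\theta=\min_r\theta_r$. Since $W$ fixes each member of $A_\ell$, we have $\theta_\ell=1$.

Suppose $\theta<1$, and take the least $r$ with $\theta_r=\theta$. Then $r>\ell$, and $\theta'=\min_{t<r}\theta_t$ exceeds $\theta$. For every $\mu\in A_r$, equation (1) gives $W\mu=W[\![C]\!]\mu$, so
$$|W\mu|\ \ge\ \sum_t\beta(t)\,\theta_t\ \ge\ \theta+p\,(\theta'-\theta).$$
The right side does not depend on $\mu$ and exceeds $\theta_r$, a contradiction. Hence $|W\mu|=1$ for all $\mu\in A$.

Now consider countable nonnegative combinations of members of $A$. The map $[\![C]\!]\,[e]$ preserves this class, because it deletes the terms in $A_\ell$ and replaces each other term by a mixture of members of $A$. The map $[\neg e]$ keeps exactly the terms in $A_\ell$. By the series in (1), $W\mu$ is therefore a countable nonnegative combination of members of $A_\ell$. Its coefficients sum to $|W\mu|=1$. ∎

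***Bounded-Rank.*** Put $A_r=\|\varphi\|^{R:=r}$. Hypothesis 1 follows from the two guard entailments, by (Logic) and (Sure).

For hypothesis 2, let $r>\ell$ and use the premise under $\Gamma[R:=r,N:=r]$. Since $N$ does not occur in $\varphi$, its precondition reifies to $A_r$. By (Logic) and (Mix), every member of its reified postcondition is a mixture of distributions $\nu_t\in A_t$ with weight at least $p$ on $t<r$.

By (Mix), the input to the loop is a mixture of members of $A$. By Lemma 5.4 and linearity, the output is a mixture of members of $A_\ell=\|\varphi[\ell/R]\|$. Convexity puts it in that set.

All rules preserve validity, and Theorem 5.2 follows by induction on derivations. ∎

## 6 Related Work

The logic, its model and Theorem 5.2 are due to Chen et al. [2026]. Theirs is the only earlier proof that we know. It is mechanized in Lean, whereas ours is not. Several local steps in Appendix A come from it: handing the count factor of a stable frame to the active resource, conditioning that factor at an adversarial choice, and cancelling the frame's count law. They also list the facts of Lemma A.1, and use convexity to collect the exits of a loop.

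The difference is that we perform each such step once, apart from any rule. Frames, footprints and couplings then play no part in the mixture and loop arguments. Lemma A.2 replaces their separate inductions for monotonicity, framing and count increments. Section 5.3 replaces their Appendix F, including its normalized exit and live distributions, its witnesses for each iteration, and its decay estimate over blocks of $h-\ell$ steps.

Sending a framed assertion to a set of concrete states is the reification of the Views framework [Dinsdale-Young et al. 2013], from which we take the idea and the name. Li et al. [2026] give a categorical account of quantifying over frames. Reading outcome conjunction as a combination of distributions goes back at least to Outcome Logic [Zilberstein et al. 2023], and (Mix) recovers that reading inside opOL. Lohse et al. [2027] axiomatize weighted sums of resources and derive rules for several probabilistic separation logics. Their listed instances do not include opOL.

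Bounded-variant rules and zero–one laws for termination go back to Hart et al. [1983] and McIver and Morgan [2005]. Earlier outcome logics bound the termination probability below by $p^{h-\ell}$ and then apply a zero–one law [Zilberstein et al. 2025, 2026]. We borrow from that approach the infimum over an invariant. Taking one infimum per rank lets us finish with the classical minimum-principle argument for Markov chains (see Doyle and Snell [1984]).

## 7 Conclusion

Soundness of opOL follows from linearity, six laws about sets of distributions, and a minimum principle. The theorem concerns the rules for triples. The syntactic tests that Chen et al. offer for entailment, precision, stability and convexity are separate claims, which we neither use nor reprove.

Section 5 sees resources only through Lemmas 4.4 and 5.3. The same proof therefore applies to any other resource model for this language that satisfies those two lemmas.

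## Appendix A: Proof of the Reification Laws

We use one fact from measure theory. Probability measures that agree on measurable rectangles agree on the product $\sigma$-algebra, and hence on its completion.

### A.1 Resource Algebra

**Lemma A.1 (Resource Algebra).**

1. *The product is associative and commutative with unit $\mathbf 1$, and $(\bigoplus_{v\sim\alpha}\mathcal R_v)\otimes\mathcal G=\bigoplus_{v\sim\alpha}(\mathcal R_v\otimes\mathcal G)$. The order is a preorder, and the product is monotone where defined.*
2. *If $\mathcal R\preceq\mathcal R'\preceq\mu$, then $\mathcal R\preceq\mu$.*
3. *Both relations $\preceq$ preserve $\#$. Also, $\#(\mathcal R\otimes\mathcal G)=\#\mathcal R\cdot\#\mathcal G$ and $\#\bigoplus_{v\sim\alpha}\mathcal R_v=\sum_v\alpha(v)\,\#\mathcal R_v$.*
4. *$\bigoplus_{v\sim\alpha}\mathcal R_v\preceq\mu$ iff $\mu=\sum_{v\sim\alpha}\mu_v$ for some $\mu_v$ with $\mathcal R_v\preceq\mu_v$.*

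*Proof.* (1) In each identity, the evident bijection of samples preserves memories, counts and the measures of rectangles. Witnesses for the order include identities and compose. If $g$ witnesses $\mathcal R\preceq\mathcal R'$, then $g\times\mathrm{id}$ witnesses $\mathcal R\otimes\mathcal G\preceq\mathcal R'\otimes\mathcal G$.

(2) Replace $\omega$ by $g\omega$ in the coupling.

(3) Order witnesses and couplings preserve counts and measure. A product adds independent counts, and a sum mixes them.

(4) Given a coupling for the sum, condition it on $\omega\in\Omega_v$, an event of probability $\alpha(v)$. This gives a coupling for $\mathcal R_v$. Conversely, draw $v\sim\alpha$ and then draw from the coupling for $\mathcal R_v$. ∎

### A.2 Upward Closure

**Lemma A.2 (Upward Closure).** *If $\Gamma,\mathcal R\vDash\varphi$ and $\mathcal R\otimes\mathcal G\preceq\mathcal R'$, then $\Gamma,\mathcal R'\vDash\varphi$.*

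*Proof.* We use induction on $\varphi$. The cases $\top,\bot,\wedge,\vee,\exists$ are immediate.

*Case $\lceil P\rceil$.* Let $A$ be the event of measure 1 on which $P$ holds in $\mathcal R$, and let $g$ witness the order. Then $g^{-1}(A\times\Omega_{\mathcal G})$ has measure 1. Its memories extend memories satisfying $P$, so they satisfy $P$. By completeness, the set of all samples of $\mathcal R'$ satisfying $P$ is an event of measure 1.

*Case $\varphi_1*\varphi_2$.* Replace the witnesses $\mathcal R_1,\mathcal R_2$ by $\mathcal R_1,\mathcal R_2\otimes\mathcal G$, using the induction hypothesis for $\varphi_2$.

*Cases $\bigoplus$ and $\&$.* Replace each witness $\mathcal R_v$ by $\mathcal R_v\otimes\mathcal G$, using the induction hypothesis and distributivity. In private mode, $\#(\mathcal R_v\otimes\mathcal G)=\#\mathcal R\cdot\#\mathcal G=\#\mathcal R'$. ∎

### A.3 Proof of Lemma 4.4

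Call a resource $\mathcal R$ as in Definition 4.3 a *witness* for $\mu\in\|\varphi\|$. We can always enlarge its footprint to $V$. Satisfaction is preserved by Lemma A.2 with $\mathcal G=\mathbf 1$, and couplings do not mention footprints. We use Lemma A.1 throughout.

**(Logic)** The claims on $\Rightarrow,\vee,\exists$ hold by definition, and $*$ commutes because $\otimes$ does. Satisfaction consults $\Gamma$ only to evaluate logical expressions, which gives the claims on free variables and substitution.

Comparisons do not depend on memory. If $P$ is false, nothing satisfies $\lceil P\rceil$. If $P$ is true, then $\mathbf 1$ satisfies $\lceil P\rceil$, so every resource satisfying $\varphi$ satisfies $\varphi*\lceil P\rceil$. The converse is Lemma A.2.

**(Sure)** For a witness $\mathcal R$, the product $\mathcal R\otimes\mathcal F$ satisfies $\lceil P\rceil$ by Lemma A.2. In its coupling with $\mu$, almost surely $\mathsf{mem}(\omega)$ satisfies $P$ and $\sigma$ extends it.

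**(Mix)** Take resources $\mathcal R_v$ with a common footprint contained in $V$. By Lemma A.1(1) and (4),
$$\Big(\bigoplus_{v\sim\alpha}\mathcal R_v\Big)\otimes\mathcal F\preceq\mu\iff\mu=\sum_{v\sim\alpha}\mu_v\ \text{ for some }\mu_v\text{ with }\mathcal R_v\otimes\mathcal F\preceq\mu_v.\tag{8}$$
Here $\#\mu_v=\#\mathcal R_v\cdot\#\mathcal F$. Since $\mathbb R[[z]]$ is an integral domain and $\#\mathcal F\ne0$, the $\#\mu_v$ are all equal iff the $\#\mathcal R_v$ are all equal. In that case each $\#\mathcal R_v$ is also the series of the sum.

If $\mathcal R$ is a witness for an outcome conjunction, its branches satisfy $\bigoplus_v\mathcal R_v\preceq\mathcal R$. So the left side of (8) holds, and the right side is the required decomposition.

Conversely, given the $\mu_v$, choose witnesses $\mathcal R_v$ with footprint $V$. By (8), their sum is a witness for the outcome conjunction. If all $\mathcal R_v$ satisfy one convex assertion, the same sum is a witness for that assertion.

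**(Sep)** By the clause for $*$, we have $\mu\in\|\varphi*\vartheta\|_w$ iff $\mathcal R\otimes\mathcal G\otimes\mathcal F\preceq\mu$ for some $\mathcal R$ satisfying $\varphi$ and $\mathcal G$ satisfying $\vartheta$, with disjoint footprints in $V$. This says that $\mu\in\|\varphi\|_{w\cdot\mathcal G}$ for some such $\mathcal G$.

If $\vartheta$ is stable, take $\mathcal M\otimes\mathcal K\preceq\mathcal G$ as in Definition 4.2. Replace $\mathcal G$ by $\mathcal M$, and replace $\mathcal R$ by $\mathcal R\otimes\mathcal K$, which satisfies $\varphi$ by Lemma A.2.

**(Write)** A witness for $\lceil\mathsf{own}(x)\rceil$ has a memory that defines $x$. So $x\in V$, and therefore $x\notin V_{\mathcal F}$. Let $\mathcal R$ be a witness for $\mu\in\|\top\|$. Obtain $\mathcal R'$ from it by changing the footprint to $\{x\}$ and every memory to $[x\mapsto v]$. Then $\mathcal R'$ satisfies $\lceil x\mapsto v\rceil$. If $(\omega,\sigma,n)$ couples $\mathcal R\otimes\mathcal F$ with $\mu$, then $(\omega,\sigma[x:=v],n)$ couples $\mathcal R'\otimes\mathcal F$ with $[\![x:=v]\!]\mu$.

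**(Read)** Stability gives $\mathcal M\otimes\mathcal K\otimes\mathcal F\preceq\mu$, where $\mathcal M$ is count-free and satisfies $\varphi$, and $V_{\mathcal M}\cup V_{\mathcal K}\subseteq V$. Let $(\omega,\sigma,n)$ be the coupling, with $\omega=(\omega_{\mathcal M},\omega_{\mathcal K},\omega_{\mathcal F})$. Since $\mathcal F$ is also count-free, $n=\mathsf{cnt}(\omega_{\mathcal K})$ almost surely. So, up to a null set, the event $f(n)=v$ is $\omega_{\mathcal K}\in B$, where $B=\{f\circ\mathsf{cnt}=v\}$ is an event of $\mathcal K$ of positive measure.

Let $\mathcal K'$ be $\mathcal K$ conditioned on $B$, with all counts increased by 1. Conditioning a product measure on an event of one factor conditions only that factor, as one checks on rectangles. So $(\omega,\sigma,n+1)$, given $f(n)=v$, couples $\mathcal M\otimes\mathcal K'\otimes\mathcal F$ with $\mu_{f=v}$. By Lemma A.2, $\mathcal M\otimes\mathcal K'$ satisfies $\varphi$, so it is the required witness. ∎
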